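# Hiring in Teams: The Fair Prophet Inequality Is 1/2 for Every Number of Selections

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm for the prophet inequality is identity-independent fair (IIF) if a candidate's chance of being hired depends only on their value. It is time-independent fair (TIF) if that chance does not depend on the arrival order. With $k$ selections, both properties are compatible with a competitive ratio tending to 1. We ask what happens when the same promises are made to *teams*, so that the chance that a set of candidates is hired together depends only on their values.

We show that the optimal online ratio is then exactly $\frac12$ for every $k$, and we give an explicit algorithm attaining it. The optimal offline ratio is exactly $\frac{k}{2k-1}$ for every $k\ge2$.

If only teams of size at most $r$ are protected, the optimal online ratio for large $k$ is $1-\Theta(\sqrt{r/k})$. Finally, exact team fairness with ratio $\frac12-o(1)$ is possible using at most four samples per distribution in expectation.

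**Keywords:** Online algorithms, prophet inequalities, fairness, k-select, contention resolution, limited independence

## 1 Introduction

Imagine that your department has several openings this year and that two couples have applied. All four applicants are equally strong, and you can show that each has the same chance of an offer. But the couples care about a different number, the chance that *both* partners get offers. Can you make that number equal too? What if three collaborators apply together, or a whole laboratory? How much quality do you give up?

We study these questions in the usual prophet model. Candidates have independent nonnegative values $X_1,\dots,X_n$ with known distributions and finite means, and they arrive in a fixed order. On seeing each value, an online algorithm must irrevocably hire or reject the candidate. An offline algorithm sees all values first. The hired set $H$ has size at most $k$, and $\mathrm{ALG}=\sum_{i\in H}X_i$. We write $\mathrm{PROPHET}$ for the sum of the $k$ largest values, and call an algorithm $\alpha$-competitive if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathbb E[\mathrm{PROPHET}]$. Without fairness, the best online ratio is $\frac12$ for $k=1$ [1] and $1-\Theta(1/\sqrt k)$ for large $k$ [2, 3].

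Arsenis and Kleinberg [4] defined IIF and TIF, and showed that for $k=1$ one can have both and keep the ratio $\frac12$. McIntyre, Steinberg, Westbrook and Zhang [5] made this algorithm explicit, studied offline and sample-based versions, and asked about $k$ selections. For individuals, a good answer follows from Alaei's work [3]. Run with a common threshold, his algorithm hires every candidate above the threshold with the same probability $1-1/\sqrt{k+3}$.

Once $k>1$, however, individual probabilities no longer determine the distribution of the hired set. The closest work to ours is that of Aminian, Niazadeh and Nuti [6]. Their stationary contention resolution schemes make this whole distribution independent of the arrival order, with ratio $1-\sqrt{2/(\pi k)}+O(1/k)$. To our knowledge, the corresponding question about *identities* has not been asked. It has a very different answer.

### 1.1 Our results

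A *team* is a set $T\subseteq[n]$, and we write $X_T=(X_i)_{i\in T}$.

**Definition 1 ($r$-IIF).** *An algorithm for a given instance is $r$-IIF if there are symmetric functions $p_1,\dots,p_r$ such that, almost surely,*
$$\Pr[T\subseteq H\mid X_T]=p_{|T|}(X_T)\qquad\text{whenever }1\le|T|\le r.$$

**Definition 2 ($r$-TIF).** *An online algorithm is $r$-TIF if, whenever $|T|\le r$, the probability $\Pr[T\subseteq H\mid X_T]$ is the same for every arrival order.*

An algorithm with both properties is *$r$-fair*. The case $r=1$ gives the definitions of [4]. Teams larger than $k$ are never hired, so $r=k$ protects all teams. In that case we say *team-IIF* and *team-fair*.

We assume $n>k$, since otherwise everyone can be hired. Choose a threshold $\tau\ge0$ and a function $a$ that equals 1 above $\tau$, equals 0 below $\tau$, and has $a(\tau)\in[0,1]$, so that the numbers $q_i=\mathbb E[a(X_i)]$ sum to $k$. Using independent coins, declare candidate $i$ *active* with probability $a(X_i)$.

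We write $q_T=\prod_{i\in T}q_i$. For a vector $g$ of nonnegative integers, we write $|g|=\sum_i g_i$ and $q^g=\prod_i q_i^{g_i}$. Our algorithm maintains such a vector $G$, where $G_i$ is thought of as a number of tokens held by candidate $i$.

**Algorithm 1: Explicit Team-Fair Algorithm**

1. Draw $G$ from $\{g:|g|\le k\}$ with probability proportional to $q^g$.
2. When candidate $i$ arrives, let $m=k-\sum_{j\ne i}G_j$ and set $G_i\leftarrow0$.
   - If $i$ is active, set $G_i\leftarrow\ell$ with probability $q_i^{\ell-1}/(1+q_i+\dots+q_i^m)$ for $\ell=1,\dots,m$. With the remaining probability, leave $G_i=0$.
   - Hire $i$ if and only if $G_i\ge1$.

**Theorem 1.** *For every $k$, Algorithm 1 is team-fair and $\frac12$-competitive. For every $k$, no online team-IIF algorithm guarantees a larger ratio, even with a known arrival order and values in $\{0,1\}$.*

So additional positions do not improve the guarantee at all. For large $k$, even seeing every value in advance barely helps.

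**Theorem 2.** *For every $k\ge2$, the optimal competitive ratio of offline team-IIF algorithms is $\frac{k}{2k-1}$.*

The restriction $k\ge2$ is necessary, since [5] gives an upper bound of $\frac{25}{27}$ for $k=1$. Next we interpolate between individuals and arbitrary teams.

**Theorem 3.** *For $1\le r\le k$, there is an $r$-fair online algorithm that is $(1-6\sqrt{r/k})$-competitive. For $k\ge900$ and $3\le r\le k$, no $r$-IIF algorithm, even offline, guarantees a ratio above $1-\frac1{340}\sqrt{r/k}$.*

For $r\le2$, an online loss of $\Omega(1/\sqrt k)$ is unavoidable even without fairness [2]. Thus for large $k$ the optimal online loss is $\Theta(\sqrt{r/k})$ throughout $1\le r\le k$. The ratio tends to 1 exactly when $r=o(k)$.

Lastly, exact team fairness does not require knowing the distributions.

**Theorem 4.** *For $k>8$, there is a team-fair online algorithm with ratio at least $\frac12-4k^{-1/3}$ that has only sample access. It draws at most four samples from each distribution in expectation.*

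### 1.2 Our techniques

Algorithm 1 follows the simulate-then-replace method of [6], which starts from an imaginary outcome and resamples one coordinate per arrival. The new ingredient is that a candidate may occupy several positions. Token counts are geometric variables conditioned on their sum. By memorylessness, requiring a candidate to be hired then costs exactly one token, whoever the candidate is.

This token distribution is familiar from closed queueing networks. Lemma 3 below contains versions of Buzen's formulas [7] and the balanced job bound [8]. The offline algorithm also uses a monotonicity theorem of Efron [9]. Both matching impossibility results come from inverting an inclusion–exclusion identity.

For Theorem 3, we make the hires exactly $r$-wise independent. We truncate a product distribution and repair its low moments by interpolating in a noise rate, a standard device in the analysis of Boolean functions. The impossibility proof tests the capacity constraint against squares of polynomials, as in the classical moment problem. Related work studies approximate independence in offline rounding [11], and contention resolution when the *input* has limited independence [12].

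## 2 Two Standard Tools

The first tool is the usual reduction to contention resolution (see [3]), stated for teams.

**Lemma 1.** *Suppose an algorithm uses the values only through the activity indicators and hires only active candidates. Suppose there are numbers $c_j$ such that, in every arrival order,*
$$\Pr[T\subseteq H]=c_{|T|}\,q_T\qquad\text{whenever }|T|\le r.\tag{1}$$
*Then the algorithm is $r$-fair and $c_1$-competitive.*

*Proof.* Given that every member of $T$ is active, $H$ is independent of $X_T$. Hence
$$\Pr[T\subseteq H\mid X_T]=c_{|T|}\prod_{i\in T}a(X_i)$$
almost surely, which proves fairness. Since $(x-\tau)a(x)=(x-\tau)_+$,
$$\mathbb E[\mathrm{ALG}]=c_1\sum_i\mathbb E[X_ia(X_i)]=c_1\Big(k\tau+\sum_i\mathbb E(X_i-\tau)_+\Big)\ge c_1\mathbb E[\mathrm{PROPHET}].\qquad\square$$

**Lemma 2 ([6]).** *Let $\mu$ be a distribution on sets of size at most $k$, with $(1-q_i)\mu(S+i)\le q_i\mu(S)$ whenever $i\notin S$. Then some online algorithm uses only the activity indicators, hires only active candidates, and has $H\sim\mu$ in every arrival order.*

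*Proof.* Draw $S\sim\mu$. When $i$ arrives, remove it from $S$. If $i$ is active, insert it and hire it with probability
$$\frac{\mu(S+i)}{q_i\,(\mu(S)+\mu(S+i))}\le1.$$
This resamples the membership of $i$ from its conditional distribution, so it preserves $\mu$. At the end, $S=H$. $\square$

## 3 An Explicit Algorithm for a Team-Fair Prophet Inequality

### 3.1 Counting tokens

For any vector $q$ with entries in $[0,1]$, let $h_j=\sum_{|g|=j}q^g$, with $h_j=0$ for $j<0$. Let $\beta=\max_iq_i$.

**Lemma 3.**

*(a) The sum of $q^g$ over all $g$ with $|g|=j$ and $g_i\ge1$ for every $i\in T$ is $q_Th_{j-|T|}$.*

*(b) For $j\ge1$, we have $h_j\ge\beta h_{j-1}$ and $jh_j\le\big(\sum_iq_i+(j-1)\beta\big)h_{j-1}$.*

*Proof.* For (a), remove one token from each member of $T$. For the first part of (b), add one token to a fixed coordinate with $q_i=\beta$. For the second part,
$$jh_j=\sum_i\sum_{|g|=j}g_iq^g=\sum_{|g|=j-1}q^g\sum_i(g_i+1)q_i,$$
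and $\sum_ig_iq_i\le(j-1)\beta$ in the last sum. $\square$

### 3.2 Algorithm is well-defined

The probabilities assigned to $\ell=1,\dots,m$ sum to at most 1, and every update preserves $|G|\le k$. Each coordinate is updated once. So at the end $H=\{i:G_i\ge1\}$, and $|H|\le k$.

The initial draw takes $O(nk)$ arithmetic operations, using the recursion
$$h_j(q_1,\dots,q_i)=h_j(q_1,\dots,q_{i-1})+q_ih_{j-1}(q_1,\dots,q_i).$$

### 3.3 Algorithm is team-fair

Candidate $i$ is active with probability $q_i$, independently of the current state. Given the other coordinates, the new $G_i$ therefore equals $\ell$ with probability $q_i^\ell/(1+\dots+q_i^m)$, for $0\le\ell\le m$. This is exactly its conditional distribution under the initial law of $G$.

The final vector thus has the initial law, whatever the arrival order. Put $Z_j=h_0+\dots+h_j$. Lemma 3(a) gives
$$\Pr[T\subseteq H]=q_T\,\frac{Z_{k-|T|}}{Z_k}\qquad(|T|\le k),\tag{2}$$
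so Lemma 1 applies with $r=k$.

### 3.4 Algorithm is $\frac12$-competitive

Observe that $Z_j$ is the quantity $h_j$ for the longer vector $(1,q_1,\dots,q_n)$. This vector has sum $k+1$ and maximum 1. By Lemma 3(b), $kZ_k\le2kZ_{k-1}$. Hence $c_1=Z_{k-1}/Z_k\ge\frac12$.

### 3.5 Tightness

We prove the impossibility parts of Theorems 1 and 2 together. Let $\nabla$ act on sequences by $(\nabla c)_j=c_j-c_{j+1}$.

**Lemma 4.** *Let $c_0=1$ and $c_j=0$ for $j>k$. If $d\ge1$ and every term of $\nabla^dc$ is nonnegative, then $c_1\le\frac{k}{k+d-1}$.*

*Proof.* Let $w=\nabla^dc$, which vanishes beyond index $k$. Taking tail sums $d$ times gives $c_j=\sum_{\ell\ge0}\binom{d+\ell-1}{\ell}w_{j+\ell}$. Therefore
$$c_1=\sum_{\ell=1}^k\frac{\ell}{d+\ell-1}\binom{d+\ell-1}{\ell}w_\ell\le\frac{k}{d+k-1}\,c_0.\qquad\square$$

Consider $k$ *sure candidates*, whose value is always 1, followed by $k$ *long shots*, whose value is 1 with probability $\epsilon$ and 0 otherwise. The prophet always gets $k$.

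For a team-IIF algorithm, put $c_j=p_j(1,\dots,1)$ for $1\le j\le k$, with $c_0=1$ and $c_j=0$ for $j>k$. The algorithm's ratio on this instance is $(1+\epsilon)c_1$.

For $0\le j\le k$, let $F_j$ be the event that the first $j$ long shots are hired and no sure candidate is hired. Let $u_j$ be the probability of $F_j$ given that those $j$ long shots have value 1. Inclusion–exclusion over the sure candidates gives
$$u_j=\sum_{\ell=0}^k(-1)^\ell\binom k\ell c_{j+\ell}=(\nabla^kc)_j.$$
Thus $\nabla^kc\ge0$, and Lemma 4 gives $c_1\le\frac k{2k-1}$, even for offline algorithms.

Now suppose the algorithm is online, and let $j<k$. The event $F_j$ is decided before long shot $j+1$ arrives, so conditioning on that candidate's value does not change its probability. As $F_{j+1}\subseteq F_j$, we get $u_{j+1}\le u_j$. Together with $u_k\ge0$, this says that $\nabla^{k+1}c\ge0$. Lemma 4 now gives $c_1\le\frac12$.

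Letting $\epsilon\to0$ proves both bounds and completes the proof of Theorem 1. $\square$

### 3.6 Approximate fairness

A constant loss remains even if we tolerate exponentially large discrepancies between teams.

**Proposition 1.** *Let $k=4m$, and take the instance above with $\epsilon=0.01$. For any $0.96$-competitive algorithm, there are two teams of size $2m$ whose hiring probabilities, each conditioned on all members having value 1, differ by a factor of at least $1.08^m$.*

*Proof.* The number $N$ of sure candidates hired satisfies $\mathbb EN\ge0.95k$. The function $y\mapsto\prod_{i=0}^{2m-1}(y-i)_+$ is convex and nondecreasing. So a uniformly random team of $2m$ sure candidates is hired with probability at least
$$\prod_{i=0}^{2m-1}\frac{0.95k-i}{k-i}\ge0.81^m.$$
On the other hand, whenever $m$ given long shots are hired, $N\le3k/4$. A team made of these long shots and $m$ random sure candidates is therefore hired with conditional probability at most $0.75^m$. $\square$

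## 4 The Optimal Offline Team-IIF Algorithm

In this section we finish the proof of Theorem 2. By Lemma 1, it suffices to find a joint law of the active set $A$ and a set $H\subseteq A$ such that $|H|\le k$ and (1) holds with $r=k$ and $c_1\ge\frac k{2k-1}$. The algorithm then draws $H$ from its conditional law given $A$.

We may assume that every $q_i\in(0,1)$. Indeed, for $0<\eta<1$ the numbers $(1-\eta)q_i+\eta k/n$ have this property and sum to $k$. As $\eta\to0$, we can pass to a convergent subsequence of the joint laws and of the numbers $c_j\in[0,1]$.

### 4.1 The algorithm

Let $G_1,\dots,G_n$ be independent, with $\Pr[G_i=\ell]=(1-q_i)q_i^\ell$ for $\ell\ge0$. Then $A=\{i:G_i\ge1\}$ has the law of the active set. Write $\pi_j=\Pr[|G|=j]$, so that $\pi_j=\pi_0h_j$. Given $|G|=j$, the vector $G$ has law $B_j(g)=q^g/h_j$.

Efron's theorem [9] states that, for independent integer-valued variables with log-concave mass functions, the conditional expectation of a coordinatewise nondecreasing function given their sum is nondecreasing in that sum. Geometric mass functions are log-concave, so $B_j$ stochastically dominates $B_k$ for $j>k$. By Strassen's theorem [10], the two laws can be coupled so that the domination holds coordinatewise.

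If $|G|\le k$, let $G'=G$. Otherwise, use this coupling to choose $G'\le G$ with conditional law $B_k$ given $|G|$. Set $H=\{i:G'_i\ge1\}$.

With $J=\min(|G|,k)$, Lemma 3(a) gives (1) with $c_\ell=\mathbb E[h_{J-\ell}/h_J]$. In particular, writing $\rho=h_{k-1}/h_k$,
$$c_1=\Pr[|G|\le k-2]+\rho\Pr[|G|\ge k].\tag{3}$$

### 4.2 $k=2$

Let $z=\sum_iq_i(1-q_i)\le2$. Then $h_1=2$ and $h_2=3-z/2$, and (3) becomes
$$3c_1-2=\frac{2z-3\pi_0(6+z)}{6-z}.$$
It is therefore enough to show $\pi_0\le z/12$.

Comparing power series gives $-\ln(1-q)\ge q/(1-q/2)$, which rearranges to $1-q\le e^{-q}(1-q)^{q/2}$. The weights $q_i/2$ sum to 1, so the weighted AM–GM inequality yields
$$\pi_0=\prod_i(1-q_i)\le e^{-2}\prod_i(1-q_i)^{q_i/2}\le\frac{z}{2e^2}\le\frac z{12}.$$

### 4.3 $k\ge3$

Lemma 3(b) gives three estimates:
$$(2k-1)\rho-k\ge(k-1)(1-\beta)\rho,\qquad \Pr[|G|\ge k]\ge\frac{\pi_k}{1-\beta}=\frac{\pi_{k-1}}{(1-\beta)\rho},\qquad \pi_{k-1}\le2\pi_{k-2}.$$
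Substituting them into (3),
$$\begin{aligned}(2k-1)c_1-k&=(k-1)\Pr[|G|\le k-2]-k\pi_{k-1}+\big((2k-1)\rho-k\big)\Pr[|G|\ge k]\\&\ge(k-1)\pi_{k-2}-\pi_{k-1}\\&\ge(k-3)\pi_{k-2}\ \ge\ 0.\end{aligned}$$
This completes the proof of Theorem 2. $\square$

## 5 Fairness for Teams of Bounded Size

### 5.1 An algorithm with $r$-wise independent hires

Let $\delta=6\sqrt{r/k}$. If $\delta\ge\frac12$, Algorithm 1 suffices. Otherwise, put $\theta=\delta/2$ and $x_i=(1-\delta)q_i$. Let $\nu$ be the law of a set containing each $i$ independently with probability $x_i$. Write $\mathbf 1_T(S)$ for the indicator of $T\subseteq S$.

**Lemma 5.** *There is a function $\varphi\ge0$ on subsets of $[n]$ such that:*

*(a) $\varphi(S)=0$ when $|S|>k$;*

*(b) $\varphi(S+i)\le(1+\theta)\varphi(S)$ for $i\notin S$;*

*(c) $\mathbb E_\nu[\varphi\mathbf 1_T]=\mathbb E_\nu[\mathbf 1_T]$ when $|T|\le r$.*

*Proof.* We construct an operator that fixes each such $\mathbf 1_T$, bound its norm, and obtain $\varphi$ from a fixed point.

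*The operator.* Let $R_uf(S)=\mathbb Ef(S')$, where each coordinate of $S'$ is independently copied from $S$ with probability $u$ and otherwise redrawn from $\nu$. If $S\sim\nu$, the pair $(S,S')$ is exchangeable. Hence $R_u$ is self-adjoint with respect to $\nu$.

Let $u_j=j/(2r)$ for $0\le j\le r$. Let $\lambda_j$ be the Lagrange coefficients for which $P(1)=\sum_j\lambda_jP(u_j)$ for every polynomial $P$ of degree at most $r$. Then
$$\sum_j|\lambda_j|=\sum_j\frac{\prod_{\ell\ne j}(2r-\ell)}{j!\,(r-j)!}\le\binom{2r}r2^r\le8^r.$$
Set $K=\sum_j\lambda_jR_{u_j}$. For each $S$, the quantity $R_u\mathbf 1_T(S)$ is a polynomial in $u$ of degree at most $|T|$. Since $R_1$ is the identity,
$$K\mathbf 1_T=\mathbf 1_T\qquad(|T|\le r).\tag{4}$$

*The norm bound.* Define
$$V(S)=(1+\theta)^{|S|-k-1},\qquad\chi=\min(1,V),\qquad W=\max(1,V),$$
so that $\chi W=V$. For $0\le u\le\frac12$,
$$\mathbb E|S'|=u|S|+(1-u)(1-\delta)k\le k-\theta k+\tfrac12(|S|-k)_+.$$
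We have $\mathbb E(1+\theta)^{|S'|}\le e^{\theta\mathbb E|S'|}$, as well as $(1+\theta)^{-k}\le e^{-\theta k+\theta^2k/2}$ and $e^{\theta/2}\le1+\theta$. Together these give
$$R_uV(S)\le e^{-\theta^2k/2}(1+\theta)^{(|S|-k)_+-1}\le e^{-9r/2}\,W(S).\tag{5}$$

For $i\notin S$, write $\Delta_ig(S)=g(S+i)-g(S)$. Define a norm by letting $\|g\|$ be the least $b$ such that $|g|\le bW$ and $|\Delta_ig|\le b\theta W$ everywhere.

Suppose $\|g\|\le1$, and put $f=\chi g$. Then $|f|\le V$. Since $\chi(S)\le\chi(S+i)\le(1+\theta)\chi(S)$, we also have
$$|\Delta_if(S)|\le\chi(S+i)|\Delta_ig(S)|+|g(S)|\,\Delta_i\chi(S)\le3\theta V(S).$$
Moreover $\Delta_iR_uf(S)=u\,\mathbb E[\Delta_if(S'\setminus\{i\})]$, and $V$ is increasing. So for $u\le\frac12$ we get $|R_uf|\le R_uV$ and $|\Delta_iR_uf|\le\frac32\theta R_uV$. By (5), for every $g$,
$$\|K(\chi g)\|\le\tfrac32\,8^re^{-9r/2}\|g\|\le\tfrac13\|g\|.$$

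*The fixed point.* Since $\|1\|\le1$, the geometric series for the operator $g\mapsto K(\chi g)$ gives a solution of
$$g=1+K(\chi g),\qquad\|g-1\|\le\tfrac12.$$
Put $\varphi=(1-\chi)g$. Property (a) holds because $\chi(S)=1$ when $|S|>k$.

When $|S|\le k$, we have $W(S)=1$, so $g(S)\ge\frac12$ and $|\Delta_ig(S)|\le\theta/2\le\theta g(S)$. As $1-\chi$ is nonnegative and nonincreasing, this proves $\varphi\ge0$ and (b).

Finally, $\varphi=1+Kf-f$ with $f=\chi g$. Property (c) follows from (4) and the self-adjointness of $K$. $\square$

By (c) with $T=\emptyset$, the measure $\mu=\varphi\nu$ is a probability distribution. By (a), it is supported on sets of size at most $k$. By (b),
$$(1-q_i)\mu(S+i)\le\frac{1-q_i}{1-x_i}\,(1-\delta)(1+\theta)\,q_i\mu(S)\le q_i\mu(S).$$
Lemma 2 therefore implements $\mu$ online, and (c) gives (1) with $c_j=(1-\delta)^j$. This proves the first half of Theorem 3. We make no claim about this algorithm's running time.

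### 5.2 Tightness

Let $k\ge900$ and $3\le r\le k$, and put
$$m=\lfloor k/3\rfloor,\qquad s=\min\big(\lfloor(r-1)/2\rfloor,\lfloor k/900\rfloor\big).$$
Then $s\ge1$, $s\ge r/1800$ and $2s+1\le r$.

The instance has $m$ blocks. Each block contains two sure candidates and four candidates whose value is 1 with probability $\frac14$ and 0 otherwise. We add $k-3m$ further sure candidates. The numbers $q_i=\Pr[X_i=1]$ then sum to $k$, and there are $d=k-m\ge2k/3$ sure candidates.

The number $Y$ of ones has mean $k$ and variance at most $k/4$. Hence
$$\mathbb E[\mathrm{PROPHET}]=k-\tfrac12\mathbb E|Y-k|\ge k-\tfrac14\sqrt k.\tag{6}$$

Fix an $r$-IIF algorithm. Let $I_i$ indicate that $i$ is hired and has value 1, and let $N=\sum_iI_i\le k$. Put $c_j=p_j(1,\dots,1)$ and $c_0=1$, and now let $\delta=1-c_1$. Thus $\mathbb E[\mathrm{ALG}]=(1-\delta)k$.

Define a linear functional on polynomials in $t$ of degree at most $r$ by $L(t^j)=c_j$. Let $\mathbb E_t$ denote expectation when the $I_i$ are instead independent Bernoulli variables with means $tq_i$. For every polynomial $f$ in the $I_i$ of degree at most $r$,
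$$\mathbb Ef=L(\mathbb E_tf).\tag{7}$$
Indeed, for $f=\prod_{i\in T}I_i$ both sides equal $c_{|T|}q_T$.

Let $v=1-(1-t)^2$ and $\omega_j=L(v^j)$. By (7), $\omega_j$ is the probability that each of $j$ given disjoint pairs of sure candidates contains a hire. In particular $\omega_s\le\omega_{s-1}$.

**Lemma 6.** *For $0\le j\le s$, we have $L\big((1-t)v^j\big)\le\frac{\delta k}{k-3j}\,\omega_j$.*

*Proof.* Choose uniformly at random $j$ disjoint pairs of sure candidates and one further sure candidate. By (7), the left side is the probability that every pair contains a hire and the further candidate is rejected.

Let $M$ be the number of rejected sure candidates, so $\mathbb EM=\delta d$. Given $M$, the probability $e(M)$ that every pair contains a hire is nonincreasing in $M$. Hence $M$ and $e(M)$ have nonpositive covariance, and the left side is at most
$$\frac{\mathbb E[Me(M)]}{d-2j}\le\frac{\delta d}{d-2j}\,\omega_j\le\frac{\delta k}{k-3j}\,\omega_j.\qquad\square$$

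In block $\ell$, let $A_\ell$ and $B_\ell$ be the sums of $I_i$ over the sure and the uncertain candidates respectively. Put $D_\ell=2B_\ell-A_\ell$. Under $\mathbb E_t$, the variances of $A_\ell$ and $B_\ell$ are $2t(1-t)$ and $t(1-t/4)$, so
$$\mathbb E_tD_\ell=0,\qquad\mathbb E_tD_\ell^2=3v,\qquad\mathbb E_t[(A_\ell+B_\ell)D_\ell]=\tfrac32t^2.$$
For $U\subseteq[m]$, let $D_U=\prod_{\ell\in U}D_\ell$, and let $P_j=\sum_{|U|=j}D_U$. Independence of the blocks shows that $\mathbb E_t[(k-N)D_UD_{U'}]=0$ whenever $|U\triangle U'|\ge2$.

For $j\le s$, only the terms with $U=U'$ therefore contribute to $\mathbb E[(k-N)P_j^2]$. Such a term can only increase if we omit from $N$ the hires in the blocks of $U$. By (7) and Lemma 6,
$$\mathbb E[(k-N)P_j^2]\le\binom mj3^jL\Big(\big((k-3j)(1-t)+3j\big)v^j\Big)\le\binom mj3^j(\delta k+3s)\,\omega_j.$$
In the mixed expression, only the terms with $U\subset U'$ contribute:
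$$\mathbb E[(k-N)P_{s-1}P_s]=-\tfrac32\,s\binom ms3^{s-1}L(t^2v^{s-1}).$$
Since $k-N\ge0$, we may apply the Cauchy–Schwarz inequality with weight $k-N$. Using $s\binom ms=(m-s+1)\binom m{s-1}$ and $\omega_s\le\omega_{s-1}$, we obtain
$$\sqrt{\tfrac34s(m-s+1)}\;L(t^2v^{s-1})\le(\delta k+3s)\,\omega_{s-1}.\tag{8}$$

Suppose for a contradiction that $\delta\le\frac38\sqrt{s/k}$, which is at most $\frac1{80}$. With positive probability at least $(1-\delta)d\ge2s$ sure candidates are hired, so $\omega_{s-1}>0$. Writing $t^2=1-2(1-t)+(1-v)$ and using Lemma 6,
$$L(t^2v^{s-1})\ge\Big(1-\frac{2\delta k}{k-3s}\Big)\omega_{s-1}+(\omega_{s-1}-\omega_s)\ge0.97\,\omega_{s-1}.$$
Also $m-s+1\ge\frac{299}{900}k$. The left side of (8) is thus at least $0.48\sqrt{sk}\,\omega_{s-1}$. Its right side is at most $(\frac38+\frac1{10})\sqrt{sk}\,\omega_{s-1}=0.475\sqrt{sk}\,\omega_{s-1}$, a contradiction.

So $\delta>\frac38\sqrt{s/k}$. By (6), the algorithm's ratio is at most
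$$\frac{1-\delta}{1-\frac1{4\sqrt k}}\le1-\delta+\frac1{4\sqrt k}\le1-\frac18\sqrt{\frac sk}\le1-\frac1{340}\sqrt{\frac rk}.$$
This completes the proof of Theorem 3. $\square$

## 6 A Team-Fair Algorithm from Samples

We now prove Theorem 4. As in the double-sample algorithm of [4, 5], one batch of samples sets a threshold, and further samples stand in for candidates who have not yet arrived. Ties are broken by attaching independent uniform labels to all samples and values.

Put $\eta=k^{-1/3}$ and $\theta=\frac12-\eta$.

**Algorithm 2: Sample-Based Team-Fair Algorithm**

1. Draw one sample from each distribution, and let $\tau$ be the $k$th largest. Call any later sample or value *active* if it exceeds $\tau$ and an independent coin of bias $\theta$ shows heads.
2. For each $i$, sample distribution $i$ until a draw is inactive, and let $G_i$ count the active draws. If $|G|>k$, hire nobody and halt.
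3. When $i$ arrives, consider the sequence consisting of $X_i$ followed by fresh samples from distribution $i$. Let $\ell$ count the active terms before the first inactive one. With $m=k-\sum_{j\ne i}G_j$, set $G_i\leftarrow\ell\bmod(m+1)$. Hire $i$ if and only if $G_i\ge1$.

### 6.1 Algorithm is team-fair

Condition on $\tau$, and let $q_i\le\frac12$ be the probability that a draw from distribution $i$ is active. The expected number of samples from that distribution is at most $1+\frac1{1-q_i}+\frac{q_i}{1-q_i}\le4$.

If step 2 does not halt, $G$ has the initial law of Algorithm 1. A geometric variable reduced modulo $m+1$ has mass proportional to $q_i^\ell$ on $\{0,\dots,m\}$. So step 3 performs the update of Algorithm 1.

The proof of (2) did not use $\sum_iq_i=k$. Conditionally on $\tau$, equation (1) therefore holds with $c_j=\Pr[|G|\le k-j\mid\tau]$, where $G$ is the vector drawn in step 2. As in Lemma 1, the algorithm is team-fair given $\tau$. Averaging over $\tau$, which is independent of the values, preserves this property.

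### 6.2 Algorithm is $(\frac12-4\eta)$-competitive

Let $Q=\sum_i\Pr[X_i\text{ exceeds }\tau\mid\tau]$. If $Q<(1-\eta)k$, then at least $k$ of the initial samples exceed the level at which $(1-\eta)k$ are expected to. If $Q>(1+\eta)k$, then fewer than $k$ exceed the level at which $(1+\eta)k$ are expected to. By Chebyshev's inequality, $|Q-k|\le\eta k$ with probability at least $1-2/(\eta^2k)=1-2\eta$.

Fix such a $\tau$. The total $|G|$ in step 2 has mean
$$\sum_i\frac{q_i}{1-q_i}\le\frac{\theta Q}{1-\theta}\le(1-2\eta)(1+\eta)k\le(1-\eta)k,$$
and variance $\sum_iq_i/(1-q_i)^2\le2k$. Chebyshev's inequality gives $c_1\ge1-2\eta$. The conditional expected reward is
$$c_1\theta\Big(Q\tau+\sum_i\mathbb E(X_i-\tau)_+\Big)\ge c_1\theta(1-\eta)\,\mathbb E[\mathrm{PROPHET}].$$
The competitive ratio is thus at least $\frac12(1-2\eta)^3(1-\eta)\ge\frac12-4\eta$. $\square$

## 7 Open Questions

Theorem 3 determines the loss only up to a constant factor. What is the limiting ratio when $r/k$ tends to a constant in $(0,1)$? And can the algorithm of Section 5.1 be replaced by one that runs in polynomial time?

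Algorithm 2 draws a random number of samples. We do not know whether a fixed number per distribution, independent of $k$, allows exact team fairness with a constant ratio.
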